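\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\bL}{\bar\Lambda}
\newcommand{\hp}{\hat p}
\newcommand{\tl}{\tilde\ell}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{\Large Tight Uniform Rates and Convergent Derivatives for the\\
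Imitative Logit Dynamic in Stackelberg Congestion Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leader of a Stackelberg congestion game sets tolls or capacities, and travelers respond with a Wardrop equilibrium. \citet{li22} replace that equilibrium by the limit of the imitative logit dynamic (ILD), prove convergence for cocoercive route costs, and differentiate through the iterations. Their theorem gives no rate and does not address the derivatives. We supply both, under a growth condition that follows from the standing assumptions of their model. First, the $t$-th iterate is within $C\log t/t$ of its limit. For a given network, start and step size, $C$ depends on the costs only through their size and their cocoercivity and growth constants, so one bound serves all decisions of the leader. A network with affine costs shows that the logarithm is necessary. Second, the Jacobians obtained by unrolling ILD converge at every decision. We give a formula for the limit and show that, if ILD starts with all minimum-cost routes, the limit is the derivative of the equilibrium link flow whenever that derivative exists. Neither result requires a potential function, unique route flows or strict complementarity. Under cocoercivity alone, we also show that the equilibrium gap tends to zero uniformly over the costs.
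\end{abstract}

\section{Introduction}

A Stackelberg congestion game (SCG) has two levels. A leader chooses a decision $z$, such as a vector of tolls or added capacities. Travelers then settle at a Wardrop equilibrium (WE), in which only minimum-cost routes are used \citep{wardrop}. \citet{li22} proposed to solve such games by running the imitative logit dynamic (ILD) at the lower level and applying automatic differentiation (AD) to the run. The method rests on the theorem in their Section 4.2: if the route cost is $\beta$-cocoercive, the step size satisfies $r<2\beta$, and the initial routes support some WE, then ILD converges to a WE.

\subsection{Challenges}

The usual way to obtain a rate, and convergence of derivatives, is to show that an iteration contracts near its limit. This fails for ILD. Equilibrium route flows are rarely unique, so fixed points are not isolated. A route may also have minimum cost and yet be unused at every WE, and then convergence is sublinear. Near a decision at which this happens, some route has a very small equilibrium flow or a very small excess cost, and the constants in local estimates blow up.

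\subsection{Motivation}

A leader passes through such decisions whenever a change of tolls brings a route into use. To replace the SCG by a program with finitely many ILD steps, one therefore needs an error bound that is uniform in $z$. To trust the output of AD, one needs convergence of the derivatives, which does not follow from convergence of the iterates.

\subsection{Main contributions}

Our first result, Theorem~\ref{thm:rate}, makes the theorem of \citet{li22} uniform and quantitative. Under their hypothesis, the equilibrium gap tends to zero uniformly over bounded costs. With a quadratic growth condition, the distance to the limit is at most $C\log t/t$, however small the equilibrium flows and excess costs may be. Proposition~\ref{prop:lower} gives a matching lower bound. The best earlier uniform bound we know is $O(t^{-1/2})$, for link flows in potential games.

Our second result, Theorem~\ref{thm:jac}, shows that the unrolled Jacobians converge at every decision, including degenerate ones. The limit is the classical sensitivity matrix plus a correction governed by a linear complementarity problem (LCP). It gives the exact derivative along every differentiable curve of equilibria.

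The growth condition holds for strongly monotone link costs, which \citet{li22} assume in their model but do not need for their theorem. It also holds for the Bureau of Public Roads (BPR) costs of their experiments. Without it, both the distance bound and the convergence of derivatives can fail.

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:rate} and~\ref{sec:jac} present the two theorems, Section~\ref{sec:app} applies them to SCGs, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\supp(y)$ for the set of nonzero coordinates of $y$. A Jacobian $\partial_z x$ has one row for each coordinate of $x$. We set $0\log(0/y)=0$ for $y\ge0$.

\section{Related Work}\label{sec:related}

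ILD is mirror descent with the entropy. We first discuss convergence rates for that method and then results on differentiating iterative algorithms.

\subsection{Convergence of entropic mirror descent}

For smooth convex minimization, the objective error is $O(1/t)$ \citep{bbt}. With a strongly convex potential in link flows, this gives the $O(t^{-1/2})$ bound mentioned above. For variational inequalities, \citet{aimm} prove an $O(1/t)$ bound on the Bregman divergence and geometric convergence along sharp directions. They start near a locally unique solution, and their constants depend on that solution. They also exhibit $1/t$ decay in a degenerate one-dimensional example. For minimization, \citet{chenso} obtain linear convergence under strict complementarity and a Kurdyka--{\L}ojasiewicz exponent of $1/2$. \citet{li24} show that a cumulative logit dynamic, suitably initialized, selects the maximum-entropy WE.

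Convergence in each game need not be uniform over games: optimistic multiplicative weights has no uniform last-iterate rate even in $2\times2$ zero-sum games \citep{cai}. For the Frank--Wolfe method, \citet{harks} proves an $O(1/t)$ distance bound for monotone variational inequalities on polytopes under a coercivity condition. His constant depends on the instance, and the iteration is not differentiable.

\subsection{Differentiation of iterative algorithms}

\citet{gilbert} proves that derivatives converge for locally contractive iterations. \citet{bpv} treat nonsmooth contractive iterations, and \citet{mo} treat forward--backward splitting at nondegenerate solutions. \citet{pv} handle the Sinkhorn algorithm, whose limit is strictly positive. \citet{ochs} proposed unrolling Bregman iterations to smooth a constrained lower level. Sensitivity of the WE itself is studied by \citet{tf} and \citet{pat}. We know of no earlier result that identifies the limit of the derivatives of entropic mirror descent when strict complementarity fails.

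\section{Problem Formulation}\label{sec:model}

\subsection{Lower level: route choice}

We use the model of \citet{li22}. Each origin--destination (OD) pair $w$ has demand $d_w>0$ and a finite route set $\cK_w$. Let $\cK$ be the disjoint union of these sets and $n=|\cK|$. Let $\Lambda$ and $\Sigma$ be the link--route and OD--route incidence matrices. Put $q_k=d_w$ for $k\in\cK_w$ and $\bL=\Lambda\diag(q)$. Strategies lie in $\cP=\{p\ge0:\Sigma p=\mathbf 1\}$ and link flows in $\cX=\bL\cP$. A subscript $w$ denotes the block indexed by $\cK_w$.

Link costs are $u(x;z)$ and route costs are $c(p;z)=\Lambda^\T u(\bL p;z)$. We omit $z$ when it is fixed. The set $\cP^*$ of WE strategies is the zero set of
\[
\gap(p)=\max_{p'\in\cP}\ip{c(p),p-p'}.
\]
Equivalently, $p$ is a WE if and only if $x=\bL p$ satisfies $\ip{u(x),x'-x}\ge0$ for all $x'\in\cX$.

Given weights $\omega_w>0$, put $\omega_k=\omega_w$ for $k\in\cK_w$ and $\ip{y,y'}_\omega=\sum_k\omega_ky_ky_k'$, with norm $\|\cdot\|_\omega$.

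\begin{assumption}[Cocoercivity]\label{as:coco}
We have $\|u\|\le L$ on $\cX$, and for some weights $\omega$ and some $\beta>0$,
\begin{equation}\label{eq:coco}
\ip{c(p)-c(p'),p-p'}_\omega\ge\beta\|c(p)-c(p')\|_\omega^2\qquad\text{for all }p,p'\in\cP.
\end{equation}
\end{assumption}

\begin{assumption}[Growth]\label{as:growth}
There are a WE link flow $x^*$ and $\mu>0$ such that $\ip{u(x),x-x^*}\ge\mu\|x-x^*\|^2$ for all $x\in\cX$.
\end{assumption}

The hypothesis of \citet{li22} is \eqref{eq:coco} with $\omega=\mathbf1$. We allow weights because $\omega=d$ is the natural choice when demands differ. Assumption~\ref{as:growth} makes $x^*$ the only WE link flow, but allows many WE strategies.

\begin{proposition}\label{prop:check}
Both assumptions hold with $\omega=d$ in each of the following cases.
\begin{enumerate}
\item[(a)] On $\cX$, $u$ is $\mu$-strongly monotone, $L$-Lipschitz and bounded by $L$. Here one can take $\beta=\mu/(L^2\|\bL\Lambda^\T\|)$.
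\item[(b)] Each link cost $u_i$ is a $C^1$ function of $x_i$ alone, with $u_i(0)>0$ and $u_i'>0$ on $(0,\infty)$. This includes BPR costs.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:check}.\end{proof}

\subsection{Upper level: the leader's problem}

The leader minimizes $l^*(z)=l(x^*(z);z)$ over a convex set $\cZ$, where $l$ is $C^1$ and $x^*(z)$ is the WE link flow. For statements about derivatives at $z$ we use the following condition.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $u$ is $C^2$ on a neighborhood of $\cX\times\{z\}$.
\end{assumption}

\section{Uniform Convergence of ILD}\label{sec:rate}

Given a step size $r>0$ and $p^0\in\cP$, ILD is the iteration $p^{t+1}=h(p^t)$, where
\[
h_k(p)=\frac{p_ke^{-rc_k(p)}}{\sum_{j\in\cK_w}p_je^{-rc_j(p)}},\qquad k\in\cK_w.
\]
Write $x^t=\bL p^t$ and $\cQ(p)=\{p'\in\cP:\supp(p')\subseteq\supp(p)\}$.

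\subsection{Convergence analysis}

By the \emph{data} we mean $\Lambda,\Sigma,d,p^0,r,\omega,\beta,L$, together with $\mu$ when Assumption~\ref{as:growth} is in force. The data include neither the cost function nor its equilibria.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:coco} hold, let $0<r<4\beta$, and let $\cQ(p^0)\cap\cP^*\ne\emptyset$.
\begin{enumerate}
\item[(i)] The iterates converge to a WE $\hp$ whose support contains that of every WE in $\cQ(p^0)$. Moreover, $\gap(p^t)\le\varepsilon_t$ for a sequence $\varepsilon_t\to0$ that depends only on the data.
\item[(ii)] If Assumption~\ref{as:growth} also holds, there is a constant $C$ depending only on the data such that
\[
\|p^t-\hp\|_1\le C\,\frac{\log t}{t}\quad(t\ge2),\qquad
\|p^s-\hp\|_1\le C\|p^t-\hp\|_1\quad(s\ge t\ge0).
\]
For each fixed cost function, $\|p^t-\hp\|_1=O(1/t)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

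The proof of (ii) has two parts. We show that the error first falls below $\epsilon$ within $C\epsilon^{-1}\log(1/\epsilon)$ steps, and that it can never grow again by more than a constant factor. The second part uses a nested family of Lyapunov functions, obtained by removing routes in increasing order of equilibrium share. Appendix~\ref{app:existing} identifies the ingredients that come from earlier work.

\subsection{Tightness}

Although each game converges at rate $O(1/t)$, the uniform bound needs the logarithm.

\begin{proposition}\label{prop:lower}
There is a network with separable affine costs and one toll $z\in[0,1]$, satisfying Proposition~\ref{prop:check}(a) with constants independent of $z$, such that for uniform $p^0$, every $r>0$ and all large $t$,
\[
\sup_{z\in[0,1]}\|x^t(z)-x^*(z)\|\ge\frac{\log t}{3rt}-\frac4{r^2t}.
\]
\end{proposition}
\begin{proof}
Take a corridor of two consecutive links, each with cost $1+x$, and three OD pairs of unit demand. Pair $w\in\{1,2\}$ has its own origin and destination, joined to the ends of corridor link $w$ by free one-way connectors, and a bypass of cost $1$. Pair $3$ uses either the whole corridor or a bypass of cost $1+x+z$. If $y_w$ is the share of pair $w$ on the corridor, the corridor costs exceed the bypass costs by
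\[
y_1+y_3,\qquad y_2+y_3,\qquad y_1+y_2+3y_3-z.
\]
Changing $y$ by $v$ gives $\ip{u(x)-u(x'),x-x'}=(v_1+v_3)^2+(v_2+v_3)^2+v_3^2$. This form is positive definite, so $u$ is strongly monotone on $\cX$. The WE is $y=(0,0,z/3)$.

Let $\rho_w^t=y_w^t/(1-y_w^t)$, so $\rho_w^0=1$. For $w\le2$ we have $\rho_w^t\le1$, hence $y_w^t\ge\rho_w^t/2$ and
$1/\rho_w^{t+1}\ge e^{r\rho_w^t/2}/\rho_w^t\ge1/\rho_w^t+r/2$.
Thus $\rho_w^t\le2/(rt)$. The third cost difference is at least the sum of the first two minus $z$, so $y_3^t\le\rho_3^t\le\rho_1^t\rho_2^te^{rtz}$. For $z=\log t/(rt)$ this gives $y_3^t\le4/(r^2t)$, while the equilibrium share is $\log t/(3rt)$. The difference is the flow error on the third bypass.
\end{proof}

Assumption~\ref{as:growth} cannot be omitted. Two parallel routes with constant costs $1$ and $1+z$ satisfy \eqref{eq:coco}, and a uniform start gives $p_2^t=1/(1+e^{rtz})$. This does not converge uniformly on $(0,1]$, and its derivative at $z=0$ is $-rt/4$.

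\section{Derivatives of Unrolled ILD}\label{sec:jac}

We now study $\partial_zp^t$ and $\partial_zx^t$, the Jacobians that AD computes with $p^0$ and $r$ held fixed. In this section, the hypotheses of Theorem~\ref{thm:rate}(ii) and Assumption~\ref{as:smooth} hold at one decision $z$.

Let $S=\supp(\hp)$ and $U=\supp(p^0)\setminus S$. Let $U_0\subseteq U$ be the set of routes in $U$ that have minimum cost at equilibrium. We call them \emph{degenerate}. For each $w$ choose $k_w\in S\cap\cK_w$, and put $e_k=\Lambda_k-\Lambda_{k_w}$ for $k\in\cK_w$, where $\Lambda_k$ is column $k$ of $\Lambda$. Let $V$ be the span of $\{e_k:k\in S\}$, let $\Pi$ be the orthogonal projection onto $V$, and let $E$ have columns $e_k$, $k\in U$. With $A=\partial_xu(x^*;z)$ and $B=\partial_zu(x^*;z)$, define
\[
\Gamma=(\Pi A|_V)^{-1}\Pi,\qquad W=(I-\Gamma A)E\diag(q_U),\qquad M=E^\T AW.
\]
Column $k$ of $W$ is the change in link flow when travelers are moved onto route $k$ and the routes in $S$ return to equal costs. The matrix $M$ records the resulting changes in the excess costs of the routes in $U$.

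\begin{lemma}\label{lem:lcp}
The inverse defining $\Gamma$ exists. The limit $a=\lim_{t\to\infty}rt\,p_U^t$ exists and solves
\begin{equation}\label{eq:lcp}
a\ge0,\qquad\supp(a)\subseteq U_0,\qquad (Ma)_k\ge1\ \text{ and }\ a_k\big((Ma)_k-1\big)=0\quad(k\in U_0).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lcp}.\end{proof}

\begin{theorem}\label{thm:jac}
Let $\Delta=\diag(a)$ and $J_0=-\Gamma B$.
\begin{enumerate}
\item[(i)] The Jacobians $\partial_zp^t$ converge, and
\begin{equation}\label{eq:J}
\lim_{t\to\infty}\partial_zx^t=J:=J_0-W\Delta(I+M\Delta)^{-1}E^\T(AJ_0+B).
\end{equation}
\item[(ii)] Suppose $\supp(p^0)$ contains every route of minimum equilibrium cost at $z$. Let $s\mapsto(z_s,x_s)$ be defined near $0$ and differentiable at $0$, with derivative $(\dot z,\dot x)$. If $z_0=z$ and each $x_s$ is a WE link flow for $z_s$, then $\dot x=J\dot z$. In particular, $J=\partial_zx^*(z)$ whenever $x^*(\cdot)$ is defined near $z$ and differentiable at $z$.
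\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:jac}.\end{proof}

If no route is degenerate, then $J=J_0$, the classical sensitivity matrix. Otherwise $a\ne0$, so some shares vanish at the exact order $1/t$. The derivatives of their logarithms can grow linearly in $t$, and the product of these two effects is the correction in \eqref{eq:J}.

For example, if $U_0=\{k\}$, then $a_k=1/M_{kk}$ and
\[
J=\tfrac12(J_0+J_1),\qquad J_1=J_0-W_kM_{kk}^{-1}e_k^\T(AJ_0+B).
\]
Here $J_1$ is the sensitivity obtained by treating route $k$ as used. So when a single route is about to enter, AD returns the average of the sensitivities with and without it.

\section{Applications}\label{sec:app}

Let $l^T(z)=l(x^T(z);z)$ be the leader's cost after $T$ steps. The double-loop algorithm of \citet{li22} runs ILD until the gap is small and then descends along $\nabla l^T$.

\begin{corollary}
Let $\cZ$ be compact and convex, let $u$ be $C^2$ near $\cX\times\cZ$, let each $u(\cdot;z)$ be strongly monotone on $\cX$, and let $p^0>0$. For every sufficiently small $r$ there is a constant $C$, independent of $z$, with the following properties.
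\begin{enumerate}
\item[(a)] For $T\ge2$, $\sup_\cZ|l^T-l^*|\le C\log T/T$. Hence a global minimizer of $l^T$ solves the SCG to within $2C\log T/T$.
\item[(b)] For $0<\epsilon\le1/2$, we have $\gap(p^t)\le\epsilon$ for all $t\ge C\epsilon^{-1}\log(1/\epsilon)$ and all $z\in\cZ$.
\item[(c)] The limit $\mathcal G(z)=\lim_T\nabla l^T(z)$ exists at every $z\in\cZ$. For every Lipschitz path $(z_s)_{0\le s\le1}$ in $\cZ$,
\[
l^*(z_1)-l^*(z_0)=\int_0^1\ip{\mathcal G(z_s),\dot z_s}\,ds.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The quantity $\ip{\partial_xu(x;z)v,v}$ is continuous and positive for $(x,z)\in\cX\times\cZ$ and unit vectors $v$ parallel to $\cX$. By compactness, Proposition~\ref{prop:check}(a) holds with common $\mu$ and $L$. Take $r<4\beta$. Parts (a) and (b) follow from Theorem~\ref{thm:rate}(ii), since $l$ and the gap are Lipschitz uniformly in $z$.

Theorem~\ref{thm:jac}(i) gives $\mathcal G=\nabla_zl+J^\T\nabla_xl$. Adding the variational inequalities at $z$ and $z'$ gives $\mu\|x^*(z)-x^*(z')\|\le\sup_x\|u(x;z)-u(x;z')\|$, so $x^*(\cdot)$ is Lipschitz. Thus $s\mapsto(z_s,x^*(z_s))$ is Lipschitz and differentiable almost everywhere. Apply Theorem~\ref{thm:jac}(ii) and integrate.
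\end{proof}

The identity in (c) is the path-integral property that \citet{bp} require of a conservative field.

\section{Conclusions}\label{sec:end}

Under quadratic growth, the worst-case error of ILD over the leader's decisions is of order $\log t/t$, and its derivatives converge at every decision. Several questions remain. Our proof gives a constant that is at least exponential in the number of routes, and we do not know the true dependence. Under cocoercivity alone, the sequence $\varepsilon_t$ is not explicit. We also give no rate for the Jacobians and make no claim about convergence of the leader's outer iteration.

\appendix

\section{Proofs in Sections \ref{sec:model}--\ref{sec:rate} and Further Discussion}

\subsection{Proof of Proposition \ref{prop:check}}\label{app:check}

Take $\omega=d$, $x=\bL p$ and $x'=\bL p'$. The left side of \eqref{eq:coco} equals $\ip{u(x)-u(x'),x-x'}$, and
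\[
\|c(p)-c(p')\|_\omega^2\le\|\bL\Lambda^\T\|\,\|u(x)-u(x')\|^2.
\]
In case (a), that left side is at least $\mu L^{-2}\|u(x)-u(x')\|^2$. Growth follows by adding $\ip{u(x^*),x-x^*}\ge0$ to the strong monotonicity inequality.

In case (b), the left side is at least $\|u(x)-u(x')\|^2/L'$, where $L'$ bounds the derivatives $u_i'$ on the range of flows. For growth, write $\ip{u(x),x-x^*}=G_1+G_2$, with $G_1=\ip{u(x)-u(x^*),x-x^*}\ge0$ and $G_2=\ip{u(x^*),x-x^*}\ge0$. If $x_i^*>0$, the difference quotient of $u_i$ at $x_i^*$ is continuous and positive on a compact range, so $|x_i-x_i^*|=O(\sqrt{G_1})$. For the other links, $\sum_{i:x_i^*=0}u_i(0)x_i\le G_2+O(\sqrt{G_1})$. As $G_2$ is bounded, $\|x-x^*\|^2=O(G_1+G_2)$ uniformly on $\cX$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

In this subsection, $C$ and $\kappa$ are positive constants that depend only on the data and may change from line to line. By \eqref{eq:coco}, $c$ is $C$-Lipschitz.

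For two WE strategies the left side of \eqref{eq:coco} is nonpositive, so all WE strategies have the same route costs $c^*$. Put
\[
\delta=\delta(p)=c(p)-c^*,\qquad\sigma_k=c_k^*-\min_{j\in\cK_w}c_j^*\quad(k\in\cK_w).
\]
Both vectors are bounded by $C$, and every WE is supported where $\sigma_k=0$. Also
\begin{equation}\label{eq:gap}
\gap(p)\le\ip{\sigma,p}+C\|\delta\|.
\end{equation}
For $k\in\cK_w$ define
\[
\ell_k=-r(\delta_k+\sigma_k)-\log\sum_{j\in\cK_w}p_je^{-r(\delta_j+\sigma_j)},\qquad
\tl_k=-r\delta_k-\log\sum_{j\in\cK_w}p_je^{-r\delta_j}.
\]
Then $h_k(p)=p_ke^{\ell_k}$, $\sum_{k\in\cK_w}p_ke^{\tl_k}=1$ and $|\tl_k|\le2r\|\delta\|$. A superscript $t$ denotes evaluation at $p^t$.

\begin{lemma}\label{lem:descent}
Let $p\in\cP$ and $p^*\in\cP^*$. If $k\in\cK_w$ and $\sigma_k=0$, then
$\kappa\ip{\sigma_w,p_w}\le\ell_k-\tl_k\le C\ip{\sigma_w,p_w}$.
Moreover,
\[
\ip{p^*,\tl}_\omega\ge\kappa\|\delta\|^2,\qquad\ip{p^*,\ell}_\omega\ge\kappa\big(\|\delta\|^2+\ip{\sigma,p}\big).
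\]
\end{lemma}

This lemma and the three below are proved in Appendices~\ref{app:descent}--\ref{app:stable}. Let $D(p',p)=\sum_k\omega_kp_k'\log(p_k'/p_k)$. For $p^*\in\cP^*\cap\cQ(p)$, Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:fejer}
D(p^*,p)-D(p^*,h(p))=\ip{p^*,\ell}_\omega\ge\kappa\big(\|\delta\|^2+\ip{\sigma,p}\big).
\end{equation}

\paragraph{Part (i).} Since $D(p^*,p^0)\le C$ for $p^*\in\cQ(p^0)$, inequalities \eqref{eq:gap} and \eqref{eq:fejer} yield
\begin{equation}\label{eq:sumgap}
\textstyle\sum_t\gap(p^t)^2\le C.
\end{equation}
So any cluster point $\hp$ is a WE in $\cQ(p^0)$. The sequence $D(\hp,p^t)$ is nonincreasing and has a subsequence tending to zero, whence $p^t\to\hp$. For any WE $p^*\in\cQ(p^0)$, boundedness of $D(p^*,p^t)$ forces $\supp(p^*)\subseteq\supp(\hp)$.

Let $\varepsilon_t$ be the supremum of $\gap(p^t)$ over all costs satisfying the hypotheses of (i) with the given data. Suppose $\varepsilon_t\not\to0$. Then there are $\eta>0$, route costs $c_{(j)}$ and times $t_j\to\infty$ at which the iterates $p_{(j)}^{t_j}$ have gap at least $\eta$. By the Arzel\`a--Ascoli theorem and a diagonal argument, we may assume that $c_{(j)}\to c$ uniformly and that $p_{(j)}^{t_j-s}\to\pi^s$ for every $s\ge0$.

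For the limit cost, $\pi^s=h(\pi^{s+1})$ and $\gap(\pi^0)\ge\eta$, while $\sum_s\gap(\pi^s)^2\le C$ by \eqref{eq:sumgap}. Thus a cluster point $\pi$ of $(\pi^s)$ is a WE. The proof of \eqref{eq:fejer} uses only \eqref{eq:coco} and boundedness of the route cost, so it applies to $c$. It gives $D(\pi,\pi^0)\le D(\pi,\pi^s)$, and the right side tends to zero along a subsequence. Hence $\pi^0=\pi$, contradicting $\gap(\pi^0)\ge\eta$.

\paragraph{Part (ii).} Now $\bL\hp=x^*$. Put $g_t=\|p^t-\hp\|_1$ and $\nu_t=\sum_{k:\sigma_k>0}p_k^t\le g_t$. Since $\|\delta^t\|\le Cg_t$, Lemma~\ref{lem:descent} implies
\begin{equation}\label{eq:step}
|\tl_k^t|\le Cg_t\ \text{ for all }k,\qquad|\ell_k^t|\le Cg_t\ \text{ if }\sigma_k=0,\qquad g_{t+1}\le Cg_t.
\end{equation}
For the last bound, note that a route with $\sigma_k>0$ has $p_k^t\le g_t$ and $|\ell_k^t|\le C$.

\begin{lemma}\label{lem:error}
We have $g_t^2\le C(\|\delta^t\|^2+\ip{\sigma,p^t})$ and $g_t\le C(\|\delta^t\|+\nu_t)$.
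\end{lemma}

Let $\phi_k^t=\hp_k\log(\hp_k/p_k^t)-\hp_k+p_k^t$, so that $D(\hp,p^t)=\sum_k\omega_k\phi_k^t$. For $p_k^t>0$, the inequality $\log y\le y-1$ gives $\phi_k^t\ge(\sqrt{p_k^t}-\sqrt{\hp_k})^2$ and the first bound below. The second follows from this lower bound on $\phi_k^t$.
\begin{equation}\label{eq:phi}
\phi_k^t\le(p_k^t-\hp_k)^2/p_k^t,\qquad|p_k^t-\hp_k|\le2\sqrt{\hp_k\phi_k^t}+\phi_k^t.
\end{equation}
For $F\subseteq\supp(\hp)$, set $\Phi_F^t=\sum_{k\in F}\omega_k\phi_k^t$ and $\Psi_F^t=\Phi_F^t+\sum_{k\notin F}\omega_kp_k^t$.

\begin{lemma}\label{lem:partial}
For every $F\subseteq\supp(\hp)$,
\[
\Phi_F^{t+1}-\Phi_F^t\le-\kappa g_t^2+Cg_t\sum_{k\notin F}|p_k^t-\hp_k|,\qquad
\Psi_F^{t+1}-\Psi_F^t\le-\kappa g_t^2+Cg_t\sum_{k\notin F}\hp_k.
\]
\end{lemma}

\begin{lemma}\label{lem:stable}
For all $s\ge t$, we have $g_s\le Cg_t$.
\end{lemma}

Lemma~\ref{lem:stable} is the second inequality of (ii). To obtain the rate, we bound the hitting times $\tau_j=\min\{t:g_t\le2^{-j}\}$, $j\ge0$. By \eqref{eq:fejer} and Lemma~\ref{lem:error},
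\begin{equation}\label{eq:tail}
\textstyle\sum_{s\ge t}g_s^2\le C\,D(\hp,p^t).
\end{equation}
Let $R(t)=1+\sum_{s<t}g_s$. By \eqref{eq:step}, $\log(1/p_k^t)\le CR(t)$ whenever $\hp_k>0$.

Take $t=\tau_j$. If $\hp_k>2^{1-j}$, then $p_k^t>2^{-j}$, and \eqref{eq:phi} gives $\phi_k^t\le2^{-j}$. For the other routes, the definition gives $\phi_k^t\le C\hp_kR(t)+2^{-j}$. Therefore
\[
D(\hp,p^{\tau_j})\le C2^{-j}\big(1+\eta_jR(\tau_j)\big),\qquad
\eta_j=2^j\sum_{k:\,\hp_k\le2^{1-j}}\hp_k.
\]
Each route contributes to $\sum_j\eta_j$ a geometric sum whose largest term is at most $2$. So $\sum_j\eta_j\le4n$, whatever $\hp$ is.

For $s<\tau_{j+1}$ we have $g_s\le2^{j+1}g_s^2$. Hence \eqref{eq:tail} yields
\begin{equation}\label{eq:R}
R(\tau_{j+1})-R(\tau_j)\le C\big(1+\eta_jR(\tau_j)\big),
\end{equation}
and in the same way $R(\tau_0)\le C$. Since $\prod_j(1+C\eta_j)\le e^{4Cn}$, iteration gives $R(\tau_j)\le C(j+1)$. Thus
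\[
\tau_j\le2^jR(\tau_j)\le C_0(j+1)2^j
\]
for a constant $C_0\ge2$ depending only on the data.

Given $t\ge C_0$, let $j$ be the largest integer with $C_0(j+1)2^j\le t$. Then $j\le\log_2t$ and $2^{-j}<2C_0(j+2)/t$. Lemma~\ref{lem:stable} gives $g_t\le C2^{-j}\le C\log t/t$. The range $2\le t<C_0$ is covered by enlarging $C$.

Finally, for a fixed cost function, $\eta_j=0$ for all large $j$. Then \eqref{eq:R} gives $\tau_{j+1}-\tau_j\le C2^j$. So $\tau_j=O(2^j)$, and Lemma~\ref{lem:stable} gives $g_t=O(1/t)$. \qed

\subsubsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

If $k\in\cK_w$ and $\sigma_k=0$, then $\ell_k-\tl_k=-\log\sum_{j\in\cK_w}p_je^{\tl_j}e^{-r\sigma_j}$. By $-\log y\ge1-y$ and Jensen's inequality,
\[
\sum_{j\in\cK_w}p_je^{\tl_j}(1-e^{-r\sigma_j})\le\ell_k-\tl_k\le r\sum_{j\in\cK_w}p_je^{\tl_j}\sigma_j.
\]
The first claim follows because $\tl$ and $\sigma$ are bounded.

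Hoeffding's lemma states that $\log\mathbb Ee^Y\le\mathbb EY+b^2/8$ if $Y$ lies in an interval of length $b$. The entries of $\delta_w$ lie in an interval of length $\sqrt2\|\delta_w\|$, so
\[
\ip{p_w^*,\tl_w}\ge r\ip{\delta_w,p_w-p_w^*}-\tfrac{r^2}4\|\delta_w\|^2.
\]
Summing with weights $\omega_w$ and using \eqref{eq:coco} gives $\ip{p^*,\tl}_\omega\ge r(\beta-r/4)\|\delta\|_\omega^2$. The bound on $\ip{p^*,\ell}_\omega$ now follows from the first claim. \qed

\subsubsection{Proof of Lemma \ref{lem:error}}

We first show $g_t\le C\|x^t-x^*\|$. For any $s,t$ there is a vector $y$ in the sum of the ranges of $\Lambda^\T$ and $\Sigma^\T$ with $p_k^s=p_k^te^{y_k}$. So $v=\diag(q)(p^s-p^t)$ lies in the closed cone
\[
\{v:\ \Sigma v=0,\ \ v_ky_k\ge0\text{ for all }k,\ \ v_k=0\text{ if }y_k=0\}.
\]
A vector in this cone with $\Lambda v=0$ is orthogonal to $y$, and is therefore zero. By compactness, $\|\Lambda v\|/\|v\|$ has a positive lower bound on the nonzero vectors of the cone. The cone depends only on the signs of $y$, so only finitely many cones occur. Hence $\|p^s-p^t\|_1\le C\|x^s-x^t\|$, and we let $s\to\infty$.

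For every $p\in\cP$, Assumption~\ref{as:growth} gives
\[
\mu\|\bL p-x^*\|^2\le\sum_kq_k(\delta_k(p)+\sigma_k)(p_k-\hp_k)\le C\big(\|\delta(p)\|\,\|p-\hp\|_1+\ip{\sigma,p}\big).
\]
With $p=p^t$ we get $g_t^2\le C(\|\delta^t\|g_t+\ip{\sigma,p^t})$, which implies the first claim. Next obtain $p$ from $p^t$ by moving all shares on routes with $\sigma_k>0$ to routes of the same OD pair with $\sigma_k=0$. Then $\ip{\sigma,p}=0$ and $\|p-p^t\|_1=2\nu_t\le2g_t$, so
\[
g_t^2\le C\|\bL p-x^*\|^2+C\nu_t^2\le C(\|\delta^t\|+\nu_t)g_t.
\]
This is the second claim. \qed

\subsubsection{Proof of Lemma \ref{lem:partial}}

Let $\epsilon=\sum_{k\notin F}|p_k^t-\hp_k|$, so $\nu_t\le\epsilon\le g_t$. Define $\psi_k(y)=p_k^t(e^y-1)-\hp_ky$. Then $\phi_k^{t+1}-\phi_k^t=\psi_k(\ell_k^t)$.

For $k\in F$, Lemma~\ref{lem:descent} gives $|\ell_k^t-\tl_k^t|\le C\epsilon$, and \eqref{eq:step} gives $|\psi_k'|\le Cg_t$ between these two points. For $k\notin F$, we have $\psi_k(\tl_k^t)\ge(p_k^t-\hp_k)\tl_k^t\ge-C\epsilon g_t$. Hence
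\[
\Phi_F^{t+1}-\Phi_F^t\le\sum_{k\in\cK}\omega_k\psi_k(\tl_k^t)+C\epsilon g_t
=-\ip{\hp,\tl^t}_\omega+C\epsilon g_t\le-\kappa\|\delta^t\|^2+C\epsilon g_t.
\]
The second bound of Lemma~\ref{lem:error} gives $g_t^2\le C(\|\delta^t\|^2+\epsilon g_t)$, which proves the first inequality.

Since $\sum_k\omega_kp_k^t$ is constant,
\[
\Psi_F^{t+1}-\Psi_F^t=-\ip{\hp,\ell^t}_\omega+\sum_{k\notin F}\omega_k\hp_k\ell_k^t.
\]
The first term is at most $-\kappa g_t^2$ by Lemmas~\ref{lem:descent} and~\ref{lem:error}. The sum is bounded using \eqref{eq:step}. \qed

\subsubsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}

Fix $t$. By \eqref{eq:step} we may assume $g_t>0$. We use the following observation. Let $b\ge g_t$, and suppose
\[
Y_{s+1}-Y_s\le-\kappa g_s^2+Cbg_s\qquad(s\ge t),
\]
with the constants of Lemma~\ref{lem:partial}. Then for each $s\ge t$ there is $s'\in[t,s]$ with
\begin{equation}\label{eq:barrier}
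Y_s\le Y_{s'}\quad\text{and}\quad g_{s'}\le C_1b,
\end{equation}
where $C_1\ge1$ depends only on the data. Indeed, let $s'$ be the last index in $(t,s]$ with $Y_{s'}>Y_{s'-1}$. Then $g_{s'-1}\le Cb/\kappa$, and \eqref{eq:step} applies. If there is no such index, take $s'=t$.

Let $N\ge2$ be a number to be chosen below. No other constant in this proof depends on $N$. One of the $n+1$ intervals $(N^ig_t,N^{i+1}g_t]$, $0\le i\le n$, contains no $\hp_k$. Write it as $(\epsilon,N\epsilon]$. Label the routes above it so that $\hp_1\ge\dots\ge\hp_m>N\epsilon$, where $m\ge0$, and put $F_j=\{1,\dots,j\}$.

Call $b$ \emph{admissible} if $\epsilon\le b\le N\epsilon/(2C_1)$. If $b$ is admissible and $g_{s'}\le C_1b$, then $p_k^{s'}\ge\hp_k/2$ for $k\in F_m$. So \eqref{eq:phi} gives
\begin{equation}\label{eq:Phi}
\Phi_{F_j}^{s'}\le Cb^2/\hp_j\le Cb\qquad(1\le j\le m).
\end{equation}

We show by downward induction on $j=m,\dots,0$ that, for a constant $C_2\ge1$,
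\begin{equation}\label{eq:ind}
\sum_{k\notin F_j}|p_k^s-\hp_k|\le b_j:=C_2^{\,m-j+1}n\epsilon\qquad\text{for all }s\ge t,
\end{equation}
provided $n\epsilon$ and all $b_j$ are admissible.

For $j=m$, take $b=n\epsilon$, which is at least $\sum_{k\notin F_m}\hp_k$. By Lemma~\ref{lem:partial}, \eqref{eq:barrier} applies to $Y_s=\Psi_{F_m}^s$. At time $s'$ we have $\sum_{k\notin F_m}p_k^{s'}\le(1+C_1)b$. Together with \eqref{eq:Phi}, this gives $\Psi_{F_m}^s\le Cb$ for all $s\ge t$. Hence $\sum_{k\notin F_m}p_k^s\le Cb$, which proves \eqref{eq:ind} for $j=m$ if $C_2$ is large enough.

Suppose \eqref{eq:ind} holds for some $j\ge1$. By Lemma~\ref{lem:partial}, \eqref{eq:barrier} applies to $Y_s=\Phi_{F_j}^s$ with $b=b_j$. By \eqref{eq:Phi}, $\phi_j^s\le Cb_j^2/\hp_j\le Cb_j$ for all $s\ge t$. The second bound in \eqref{eq:phi} then gives $|p_j^s-\hp_j|\le Cb_j$, with $C$ independent of $C_2$. This proves \eqref{eq:ind} for $j-1$ if $C_2\ge1+C$.

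Choose $N=2nC_1C_2^{n+1}$, so that all the values of $b$ used are admissible. The case $j=0$ gives $g_s\le C_2^{n+1}nN^ng_t$. \qed

\subsection{The theorems and existing results}\label{app:existing}

The convergence argument based on \eqref{eq:fejer} follows \citet{li22}. The weights and the range $r<4\beta$ are routine refinements, and maximality of the limit's support is in the spirit of \citet{li24}. Passing to a backward limit trajectory is a standard device, used similarly by \citet[Lemma 2]{harks}. The sign-pattern argument in Lemma~\ref{lem:error} is adapted from \citet{stewart}, and bounding a trajectory's length level by level is familiar from \citet{kurdyka}. Appendix~\ref{app:B} uses Volterra's Lyapunov function \citep{goh} and the separation of two time scales \citep{borkar}.

To our knowledge, the new steps are Lemmas~\ref{lem:partial} and~\ref{lem:stable}, the estimate \eqref{eq:R}, the lower bound, and the reduction of the derivatives to \eqref{eq:lcp} and \eqref{eq:J}.

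\section{Proofs in Section \ref{sec:jac}}\label{app:B}

Constants in this appendix may depend on the cost function and on $z$. Write $S_w=S\cap\cK_w$ and $U_w=U\cap\cK_w$.

\subsection{Proof of Lemma \ref{lem:lcp}}\label{app:lcp}

\paragraph{Step 1: the LCP has a solution.} Let $\Sigma y=0$ and $v=\bL y=\sum_kq_ky_ke_k$. Differentiating \eqref{eq:coco} in the relative interior of $\cP$ and passing to $\hp$ by continuity gives
\begin{equation}\label{eq:lin1}
\ip{\Lambda^\T Av,y}_\omega\ge\beta\|\Lambda^\T Av\|_\omega^2.
\end{equation}
If also $\supp(y)\subseteq S\cup U_0$ and $y\ge0$ on $U_0$, then $\hp+sy\in\cP$ for small $s>0$, and $\ip{u(x^*),v}=0$. For such $y$, Assumption~\ref{as:growth} at $x^*+sv$ gives
\begin{equation}\label{eq:lin2}
\ip{Av,v}\ge\mu\|v\|^2.
\end{equation}
This covers every $v\in V$, so $\Pi A|_V$ is invertible. Note that $\Pi AW=0$.

For $f\in\R^U$, we can write $Wf=\bL y$ with $\Sigma y=0$, $y_U=f$ and $\supp(y)\subseteq S\cup U$. Entry $k$ of $\Lambda^\T AWf$ minus entry $k_w$ equals $\ip{e_k,AWf}$. This is $0$ for $k\in S_w$ and $(Mf)_k$ for $k\in U_w$. So \eqref{eq:lin1} gives
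\begin{equation}\label{eq:M}
\ip{Mf,f}_\omega\ge\beta\|\Lambda^\T AWf\|_\omega^2\ge\kappa\|Mf\|^2.
\end{equation}
Suppose $f\ge0$ is supported in $U_0$ and $\ip{Mf,f}_\omega=0$. Then $\Lambda^\T AWf=0$, so $\ip{AWf,Wf}=0$, and \eqref{eq:lin2} gives $Wf=0$. Thus $\hp+sy$ has link flow $x^*$ and is a WE in $\cQ(p^0)$ for small $s>0$. By Theorem~\ref{thm:rate}(i), $f=0$.

The $U_0$ block of $\diag(\omega_U)M$ is therefore strictly copositive: its quadratic form is positive on nonzero nonnegative vectors. An LCP with such a matrix has a solution for every constant term \citep[Section 3.8]{cps}. Hence \eqref{eq:lcp} has a solution.

\paragraph{Step 2: the used routes contract.} Let $\theta^t=-r\sum_{s<t}u(x^s;z)$ and $\xi^t=\Pi\theta^t$. Then
\begin{equation}\label{eq:logit}
p_k^t=p_k^0e^{\ip{e_k,\theta^t}}\Big/\sum_{j\in\cK_w}p_j^0e^{\ip{e_j,\theta^t}},\qquad k\in\cK_w.
\end{equation}
So $p^t=P(\xi^t,p_U^t)$, where the smooth map $P$ on $V\times\R^U$ has $P_U(\xi,f)=f$, vanishes outside $S\cup U$, and satisfies
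\[
P_k(\xi,f)=\Big(1-\sum_{j\in U_w}f_j\Big)\frac{p_k^0e^{\ip{e_k,\xi}}}{\sum_{j\in S_w}p_j^0e^{\ip{e_j,\xi}}},\qquad k\in S_w.
\]
For $k\in S_w$, $\ip{e_k,\xi^t}$ differs from $\log(p_k^t/p_{k_w}^t)$ by a constant. Since $g_t=O(1/t)$, it follows that $\xi^t=\hat\xi+O(1/t)$ for some $\hat\xi\in V$. The derivative $P'$ of $P$ at $(\hat\xi,0)$ has $P_U'(\xi,f)=f$ and
\begin{equation}\label{eq:Pprime}
P_k'(\xi,f)=\hp_k\Big(\ip{e_k,\xi}-\sum_{j\in S_w}\hp_j\ip{e_j,\xi}-\sum_{j\in U_w}f_j\Big),\qquad k\in S_w.
\end{equation}

Let $\Var_w$ denote variance under $\hp_w$. Define $H:V\to V$ by $H\xi=\bL P'(\xi,0)$. Then $\ip{H\xi,\xi}=\sum_wd_w\Var_w(\Lambda^\T\xi)$, which is positive for nonzero $\xi\in V$. So $H$ is invertible. As $\bL P'(0,f)-Wf\in V$, there is a linear map $G:\R^U\to V$ with
\begin{equation}\label{eq:split}
\bL P'(\xi,f)=H(\xi+Gf)+Wf.
\end{equation}

We claim that $\Theta=I-r\Pi AH$ is a strict contraction of $V$ in the norm $|\xi|^2=\sum_w\omega_w\Var_w(\Lambda^\T\xi)$. Let $\xi\ne0$ and $\lambda=\Lambda^\T AH\xi$. By \eqref{eq:lin2}, $\lambda\ne0$. The variance $\Var_w(\Lambda^\T v)$ depends only on $\Pi v$, and $\Var_w(\lambda)\le\|\lambda_w\|^2/2$. Hence \eqref{eq:lin1} gives
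\[
|\Theta\xi|^2=|\xi|^2-2r\ip{\lambda,P'(\xi,0)}_\omega+r^2\sum_w\omega_w\Var_w(\lambda)
\le|\xi|^2-2r(\beta-r/4)\|\lambda\|_\omega^2<|\xi|^2.
\]
As $V$ is finite-dimensional, $\Theta$ has operator norm $\rho<1$.

\paragraph{Step 3: a recursion for the degenerate routes.} For $k\in U\setminus U_0$ we have $\ell_k^t\to-r\sigma_k<0$, so $p_k^t$ decays geometrically. For $k\in U_0$, both $p_k^t$ and $\ell_k^t$ are $O(1/t)$. Thus $p_U^{t+1}-p_U^t=O(t^{-2})$.

Put $\zeta^t=\xi^t-\hat\xi+Gp_U^t$. Taylor's formula and \eqref{eq:split} give
\begin{equation}\label{eq:u}
u(x^t)=u(x^*)+AH\zeta^t+AWp_U^t+O(t^{-2}).
\end{equation}
Since $\Pi u(x^*)=0$ and $\Pi AW=0$, we obtain $\zeta^{t+1}=\Theta\zeta^t+O(t^{-2})$. By Step 2, $\zeta^t=O(t^{-2})$. It follows that $\xi^{t+1}-\xi^t$, $p^{t+1}-p^t$ and $\ell_{k_w}^t$ are all $O(t^{-2})$.

Let $a^t=rt\,p_U^t$, a bounded sequence. From $\ell_k^t-\ell_{k_w}^t=-r\ip{e_k,u(x^t)}$ and \eqref{eq:u},
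\begin{equation}\label{eq:LV}
\log a_k^{t+1}-\log a_k^t=\frac{1-(Ma^t)_k}{t}+O(t^{-2}),\qquad k\in U_0.
\end{equation}

\paragraph{Step 4: convergence.} For any solution $a$ of \eqref{eq:lcp}, let
\[
Y_t=\sum_{k\in U_0}\omega_k\big(a_k\log(a_k/a_k^t)-a_k+a_k^t\big)\ge0.
\]
The entries of $a^t$ outside $U_0$ decay geometrically, so \eqref{eq:LV} gives
\[
Y_{t+1}-Y_t=-\frac1t\Big[\ip{M(a^t-a),a^t-a}_\omega+\sum_{k\in U_0}\omega_ka_k^t\big((Ma)_k-1\big)\Big]+O(t^{-2}).
\]
Both terms in the bracket are nonnegative. Hence $Y_t$ converges. Since $\sum_t1/t=\infty$, there is a subsequence along which the bracket tends to zero and $a^t$ tends to some $a'$. The first term and \eqref{eq:M} give $Ma'=Ma$, and the second term gives complementarity. So $a'$ solves \eqref{eq:lcp}. The sequence $Y_t$ built from $a'$ therefore also converges, and it has a subsequence tending to zero. Thus $a^t\to a'$. \qed

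\subsection{Proof of Theorem \ref{thm:jac}}\label{app:jac}

\paragraph{Part (i).} Fix a direction $\dot z$ and put $b=B\dot z$. A dot denotes the derivative in this direction, with $S$, $U$ and $\Pi$ held fixed. For $t\ge1$, define
\[
\gamma^t=\frac{E^\T\dot\theta^t}{rt},\qquad\alpha^t=\dot\xi^t+G\Delta\gamma^t,\qquad m_t=1+\|\alpha^t\|+\|\gamma^t\|.
\]
Differentiating \eqref{eq:logit} gives
\[
\dot p_k^t=p_k^t\ip{e_k,\dot\theta^t}-p_k^t\sum_{j\in\cK_w}p_j^t\ip{e_j,\dot\theta^t}.
\]
The product $p_j^t\ip{e_j,\dot\theta^t}$ equals $p_j^t\ip{e_j,\dot\xi^t}$ for $j\in S$ and $a_j^t\gamma_j^t$ for $j\in U$. So $\dot p^t$ is a linear function of $(\dot\xi^t,\gamma^t)$ whose coefficients converge, by Lemma~\ref{lem:lcp}. Comparing with \eqref{eq:Pprime} and \eqref{eq:split},
\begin{equation}\label{eq:pdot}
\dot p^t=P'(\dot\xi^t,\Delta\gamma^t)+o(m_t),\qquad\dot x^t=H\alpha^t+W\Delta\gamma^t+o(m_t).
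\end{equation}
The total derivative of $u(x^t;z)$ is thus $\dot u^t=AH\alpha^t+AW\Delta\gamma^t+b+o(m_t)$.

From $\dot\theta^{t+1}=\dot\theta^t-r\dot u^t$ we get, with $s_t=1/(t+1)$,
\[
\dot\xi^{t+1}=\dot\xi^t-r\Pi\dot u^t,\qquad\gamma^{t+1}=\gamma^t-s_t(\gamma^t+E^\T\dot u^t).
\]
In particular $\gamma^{t+1}-\gamma^t=o(m_t)$. With $Q=I+M\Delta$, these recursions become
\begin{align*}
\alpha^{t+1}&=\Theta\alpha^t-r\Pi b+o(m_t),\\
\gamma^{t+1}&=\gamma^t-s_t\big(Q\gamma^t+E^\T(AH\alpha^t+b)+o(m_t)\big).
\end{align*}

The matrix $M\Delta$ has the same eigenvalues as $\Delta^{1/2}M\Delta^{1/2}$. By \eqref{eq:M}, the latter has a nonnegative quadratic form for $\ip{\cdot,\cdot}_\omega$. So the eigenvalues of $Q$ have real part at least $1$. Lyapunov's theorem applied to $Q-\frac34I$ gives an inner product with $\ip{Qf,f}_Q\ge\frac34\|f\|_Q^2$. Hence $\|I-sQ\|_Q\le1-s/2$ for small $s>0$.

Define $\alpha^*\in V$ and $\gamma^*$ by $H\alpha^*=-\Gamma b$ and $Q\gamma^*=-E^\T(b-A\Gamma b)$. Let $X_t=|\alpha^t-\alpha^*|$ and $Z_t=\|\gamma^t-\gamma^*\|_Q$. For some $C_3>0$ and all large $t$,
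\[
X_{t+1}\le\rho X_t+o(m_t),\qquad Z_{t+1}\le(1-s_t/2)Z_t+s_t\big(C_3X_t+o(m_t)\big).
\]
Put $Y_t=\max(8C_3X_t,Z_t)$, so $m_t=O(1+Y_t)$. Fix $\eta>0$. For all large $t$,
\[
8C_3X_{t+1}\le\tfrac{1+\rho}2Y_t+\tfrac{1-\rho}2\eta,\qquad
Z_{t+1}\le(1-\tfrac{s_t}4)Y_t+\tfrac{s_t}4\eta.
\]
Therefore $(Y_{t+1}-\eta)_+\le(1-s_t/4)(Y_t-\eta)_+$ for all large $t$. Since $\sum_ts_t=\infty$ and $\eta$ is arbitrary, $Y_t\to0$. By \eqref{eq:pdot}, $\dot p^t$ converges and $\dot x^t\to H\alpha^*+W\Delta\gamma^*=J\dot z$.

\paragraph{Part (ii).} We have $x_0=x^*$. Hoffman's theorem bounds the distance to the solution set of a feasible linear system by a multiple of the residual, with a constant independent of the right-hand side \citep{hoffman}. It gives $p(s)\in\cP$ with $\bL p(s)=x_s$ and $\|p(s)-\hp\|=O(|s|)$. Each $p(s)$ is a WE for $z_s$, because its link flow is.

For small $|s|$, $p(s)$ uses every reference route $k_w$, so $\ip{e_k,u(x_s;z_s)}\ge0$ for all $k$. For $k\in S\cup U_0$, equality holds at $s=0$, so the derivative there vanishes:
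\begin{equation}\label{eq:orth}
\ip{e_k,A\dot x+B\dot z}=0\qquad(k\in S\cup U_0).
\end{equation}

Let $y^\pm$ be cluster points of $(p(\pm s)-\hp)/s$ as $s\downarrow0$. They are nonnegative outside $S$, and satisfy $\Sigma y^\pm=0$ and $\bL y^\pm=\pm\dot x$. For small $\epsilon>0$, the strategy $\hp+\epsilon(y^++y^-)$ has link flow $x^*$ and is a WE. It uses only minimum-cost routes, so it lies in $\cQ(p^0)$. By Theorem~\ref{thm:rate}(i), it is supported in $S$. Hence $y^+$ is supported in $S$, and $\dot x\in V$.

Now \eqref{eq:orth} for $k\in S$ gives $\dot x=J_0\dot z$. For $k\in U_0$, it shows that $f=E^\T(AJ_0+B)\dot z$ vanishes on $U_0$. Thus $\Delta f=0$, so $Qf=f$ and $\Delta Q^{-1}f=0$. By \eqref{eq:J}, $J\dot z=J_0\dot z=\dot x$. \qed

\end{document}
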